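# An Elementary Proof Of Wachter's Law For Canonical Correlations Of Independent Finite-Variance Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ and $Y$ be independent real random matrices of sizes $p_1\times n$ and $p_2\times n$, each with i.i.d. entries of mean zero and variance one, and let $p_1/n\to c_1$, $p_2/n\to c_2$ with $c_1,c_2\in(0,1)$. Yang and Pan (2012) showed that the empirical distribution of the sample canonical correlation coefficients $r_1,\dots,r_{p_1}$ then converges almost surely to Wachter's law. This note gives a short proof under the same hypotheses. For fixed $t\in(0,1)$, one telescoping sum over the rows shows that almost surely

$$\prod_{i=1}^{p_1}(1+tr_i^2)=e^{o(n)}\sum_{j=0}^{\min(p_1,p_2)}\binom{p_1}{j}\binom{p_2}{j}\binom{n}{j}^{-1}t^j,$$

and the limit law is read off from the largest term on the right. There is no truncation or regularization. No limit theorem for random matrices is assumed, not even the Gaussian case.

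**Keywords:** Canonical correlation coefficients; Wachter's law; Random projections; Expected characteristic polynomial; Lindeberg's method.

# 1 Introduction

Canonical correlations measure how closely linear combinations of one group of variables can follow linear combinations of another. Record $n$ observations of the two groups as the columns of a $p_1\times n$ matrix $X$ and a $p_2\times n$ matrix $Y$. The sample canonical correlation coefficients $r_1,\dots,r_{p_1}$ are the nonnegative square roots of the eigenvalues $\lambda_1,\dots,\lambda_{p_1}$ of

$$S_{xy}=(XX^T)^{-1}XY^T(YY^T)^{-1}YX^T. \tag{1.1}$$

The factors $1/n$ in the sample covariance matrices cancel and have been left out. We study the empirical distribution function $F_n(x)=p_1^{-1}\#\{i:r_i\le x\}$.

Wachter (1980) found the limit in probability of $F_n$ for independent Gaussian data with $p_1,p_2$ proportional to $n$. Collins (2005) treats the connection with Jacobi ensembles and free probability, and Bykhovskaya and Gorin (2024) survey the subject. Yang and Pan (2012) proved almost sure convergence assuming only two moments. Later non-Gaussian results use stronger moment conditions. Yang (2020) obtains a local law by linearization, and Zhang (2023) adapts the strategy of Yang and Pan to correlated groups with four moments. The purpose of this note is a simpler proof of the following theorem.

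**Theorem 1** (Yang and Pan (2012)). *Suppose that*

*(a) the entries of $X$ are i.i.d. and real, with mean $0$ and variance $1$;*

*(b) the entries of $Y$ are i.i.d. and real, with mean $0$ and variance $1$;*

*(c) $X$ is independent of $Y$, and the two entry distributions do not depend on $n$;*

*(d) $p_1/n\to c_1\in(0,1)$ and $p_2/n\to c_2\in(0,1)$ as $n\to\infty$.*

*Put*

$$L=\Big|\sqrt{c_2(1-c_1)}-\sqrt{c_1(1-c_2)}\Big|,\qquad H=\sqrt{c_2(1-c_1)}+\sqrt{c_1(1-c_2)}.$$

*Then, with probability one, $F_n$ converges to the distribution function $F$ with density*

$$\rho(r)=\frac{\sqrt{(r^2-L^2)(H^2-r^2)}}{\pi c_1r(1-r^2)},\qquad L<r<H, \tag{1.2}$$

*together with a mass $\max(0,1-c_2/c_1)$ at $0$ and a mass $\max(0,1-(1-c_2)/c_1)$ at $1$.*

**Remark 1.** As in Yang and Pan (2012), the inverses in (1.1) are Moore–Penrose inverses. Neither $X$ nor $Y$ needs to have full rank.

The original proof replaces $(XX^T/n)^{-1}$ by a regularized inverse and controls the error through the Marčenko–Pastur law. It then truncates, centers and rescales the entries, and proves concentration by Burkholder's inequality. Finally it exchanges the entries for Gaussian ones, using third derivatives of a resolvent, and invokes Wachter's theorem.

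The present proof starts from the same projections,

$$P=X^T(XX^T)^{-1}X,\qquad Q=Y^T(YY^T)^{-1}Y,$$

which project $\mathbb R^n$ orthogonally onto the row spaces of $X$ and $Y$. By Lemma 2(i) in the Appendix, for every $t$,

$$\prod_{i=1}^{p_1}(1+t\lambda_i)=\det(I+tS_{xy})=\det(I+tPQ)=\det(I+tQPQ). \tag{1.3}$$

In particular every $\lambda_i$ lies in $[0,1]$. The key point is that a row contributes at most one *unit* vector to an orthonormal basis of its row space. It therefore changes (1.3) by a bounded factor, however large its entries are and however close it lies to the span of the other rows. Step 1 shows that this factor is nearly constant as a function of the row. Step 2 deduces from this, in one estimate, both concentration and independence of the entry distributions. These two steps replace the whole argument of Yang and Pan, and Steps 3 and 4 replace their appeal to Wachter's theorem.

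Several ingredients are borrowed. Successive replacement goes back to Lindeberg (1922); see Chatterjee (2006) for its use with random matrices. The closest precedent for Steps 1 and 2 is Yaskov (2014), who, following Girko and Gupta, replaces whole vectors in a sample covariance matrix by means of a rank-one formula and a law of large numbers for quadratic forms. Formula (2.5) and its proof by symmetry are a special case of Theorem 2.1 of Marcus, Spielman and Srivastava (2015). The link between expected characteristic polynomials and limiting spectra is a theme of finite free probability (Marcus (2021)). Relating the zero distribution of a polynomial to its coefficients is also a known idea; see Van Assche, Fano and Ortolani (1987) and Arizmendi, Fujie, Perales and Ueda (2024). What appears to be new is the direct comparison of the unregularized random determinant (1.3) with its Gaussian expectation.

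# 2 Proof of Theorem 1

The proof has four steps. Throughout, $0<t<1$, $N=p_1+p_2$, and $n$ is large enough that $p_1,p_2<n$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Set

$$\delta_n=\sup E|w^TAw-\operatorname{tr}A|,\qquad \eta_n=\frac{4\delta_n}{n-\max(p_1,p_2)}.$$

The supremum is over nonrandom symmetric $A$ with $0\preceq A\preceq I$ and over three distributions for $w\in\mathbb R^n$: that of a row of $X$, that of a row of $Y$, and the standard Gaussian. Lemma 1 gives $\delta_n=o(n)$, so $\eta_n\to0$.

## 2.1 Step 1: The effect of one row

Given any $v_1,\dots,v_N\in\mathbb R^n$, let $P$ and $Q$ be the orthogonal projections onto the spans of the first $p_1$ and the last $p_2$ of them. Define

$$D(v_1,\dots,v_N)=\det(I+tQPQ)=\det(I+tPQP).$$

Fix all the arguments except the $k$th, which we call $v$. We claim that

$$D=D_0\,\big(1+t\,h(v)\big),\qquad 0\le h\le1, \tag{2.1}$$

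where $D_0\ge1$ and the function $h$ depend only on the fixed arguments, and that

$$E|h(w)-h(w')|\le\eta_n \tag{2.2}$$

whenever each of $w,w'$ has one of the three distributions above.

By symmetry we may assume $k\le p_1$. Let $P_0$ project onto the span of the $v_i$ with $i\le p_1$, $i\ne k$, and put

$$B=I-P_0,\qquad M=I+tQP_0Q,\qquad A=BQM^{-1}QB,\qquad D_0=\det M.$$

Since $M\succeq I$, we have $D_0\ge1$ and $0\preceq A\preceq B\preceq I$. If $Bv\neq0$, then $P=P_0+Bvv^TB/(v^TBv)$, and Lemma 2(ii) gives (2.1) with

$$h(v)=\frac{v^TAv}{v^TBv}.$$

If $Bv=0$, then $P=P_0$, and (2.1) holds with $h(v)=0$.

In both cases $h(v)\,v^TBv=v^TAv$, which can be written as

$$h(v)\operatorname{tr}B-\operatorname{tr}A=(v^TAv-\operatorname{tr}A)-h(v)\,(v^TBv-\operatorname{tr}B).$$

Because $0\le h\le1$ and $\operatorname{tr}B\ge n-p_1$, it follows that

$$E\Big|h(w)-\frac{\operatorname{tr}A}{\operatorname{tr}B}\Big|\le\frac{2\delta_n}{n-p_1}\le\frac{\eta_n}{2}.$$

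The same bound holds for $w'$, and (2.2) follows.

## 2.2 Step 2: From the random determinant to a fixed polynomial

Let $w_1,\dots,w_N$ be the rows of $X$ followed by those of $Y$. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors, independent of the data, and let $E_g$ denote expectation over the $g_i$ alone. Define

$$Z_k=E_g\,D(w_1,\dots,w_k,g_{k+1},\dots,g_N),\qquad 0\le k\le N.$$

Then $Z_N=\prod_i(1+t\lambda_i)$ by (1.3), while $Z_0$ is a nonrandom polynomial in $t$, which we call $J_n(t)$.

Apply Step 1 with the fixed arguments $w_1,\dots,w_{k-1},g_{k+1},\dots,g_N$. This gives

$$Z_k=E_g\big[D_0(1+t\,h(w_k))\big],\qquad Z_{k-1}=E_g\big[D_0(1+t\,h(g_k))\big].$$

Both quantities are at least $E_gD_0$. Since $|\log x-\log y|\le|x-y|/\min(x,y)$,

$$\xi_k:=|\log Z_k-\log Z_{k-1}|\le\frac{E_g\big[D_0\,|h(w_k)-h(g_k)|\big]}{E_gD_0}\le1.$$

The pair $(w_k,g_k)$ is independent of the fixed arguments, which determine $D_0$ and $h$. Integrating over this pair first and using (2.2), we get $E(\xi_k\mid w_1,\dots,w_{k-1})\le\eta_n$. As $e^x\le1+2x$ on $[0,1]$,

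$$E(e^{\xi_k}\mid w_1,\dots,w_{k-1})\le 1+2\eta_n\le e^{2\eta_n}.$$

Each $\xi_k$ is a function of $w_1,\dots,w_k$, so successive conditioning yields $Ee^{\xi_1+\dots+\xi_N}\le e^{2N\eta_n}\le e^{4n\eta_n}$. By Markov's inequality, for every $\varepsilon>0$,

$$\Pr\big(|\log Z_N-\log Z_0|\ge\varepsilon n\big)\le e^{-(\varepsilon-4\eta_n)n}. \tag{2.3}$$

These bounds are summable in $n$. By the Borel–Cantelli lemma, with probability one,

$$\frac1n\sum_{i=1}^{p_1}\log(1+t\lambda_i)-\frac1n\log J_n(t)\to0\quad\text{for all rational }t\in(0,1). \tag{2.4}$$

## 2.3 Step 3: The polynomial and its largest term

For Gaussian rows, $P$ and $Q$ are independent and almost surely have ranks $p_1$ and $p_2$. The law of $P$ is invariant under orthogonal conjugation. In computing $J_n(t)$ we may therefore take $Q$ to be the projection onto the first $p_2$ coordinates. Then, by Lemma 2(iii),

$$\det(I+tQPQ)=\sum_{S\subset\{1,\dots,p_2\}}t^{|S|}\det P_S.$$

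The $\binom nj$ principal minors of $P$ of order $j$ have equal expectations, by invariance under permutations. Their sum is $\binom{p_1}{j}$, the coefficient of $t^j$ in $\det(I+tP)=(1+t)^{p_1}$. Hence

$$J_n(t)=\sum_{j=0}^{\min(p_1,p_2)}b_jt^j,\qquad b_j=\binom{p_1}{j}\binom{p_2}{j}\binom nj^{-1}. \tag{2.5}$$

Consecutive coefficients have the ratio

$$\frac{b_{j+1}}{b_j}=\frac{(p_1-j)(p_2-j)}{(j+1)(n-j)}.$$

Let $j=j_n(t)$ be the index of a largest term $b_jt^j$. Comparison with its two neighbours gives

$$t(p_1-j)(p_2-j)\le(j+1)(n-j),\qquad j(n-j+1)\le t(p_1-j+1)(p_2-j+1). \tag{2.6}$$

If a neighbour is missing, the corresponding inequality still holds, because its left side is zero. Also, (2.5) has at most $n$ terms, so for every $s>0$,

$$J_n(s)\ge b_js^j\ge\frac1n\Big(\frac st\Big)^{j}J_n(t). \tag{2.7}$$

## 2.4 Step 4: Identifying the limit

Fix an outcome for which (2.4) holds. The empirical measures of $\lambda_1,\dots,\lambda_{p_1}$ are supported in the compact set $[0,1]$. It is therefore enough to identify the weak limit $\nu$ of an arbitrary convergent subsequence. Along that subsequence, for all rational $t\in(0,1)$,

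$$\frac1n\log J_n(t)\to f(t):=c_1\int\log(1+t\lambda)\,d\nu(\lambda).$$

Fix such a $t$, and let $a$ be a limit point of $j_n(t)/n$ along the subsequence. Dividing (2.6) by $n^2$ gives

$$t(c_1-a)(c_2-a)=a(1-a). \tag{2.8}$$

By (2.7), $f(s)-a\log s\ge f(t)-a\log t$ for all rational $s\in(0,1)$, and hence for all $s\in(0,1)$. The derivative of the left side thus vanishes at $s=t$, that is, $a=tf'(t)$. In terms of the Stieltjes transform $m(z)=\int(\lambda-z)^{-1}d\nu(\lambda)$, this reads

$$a=c_1\big(1+zm(z)\big),\qquad z=-1/t.$$

At $z=-1/t$, equation (2.8) becomes $(1-z)a^2+(z-c_1-c_2)a+c_1c_2=0$. Completing the square, we find that

$$R(z):=2c_1(1-z)\big(1+zm(z)\big)+z-c_1-c_2$$

satisfies

$$R(z)^2=(z-c_1-c_2)^2-4c_1c_2(1-z)=(z-L^2)(z-H^2). \tag{2.9}$$

The last equality uses $L^2+H^2=2(c_1+c_2-2c_1c_2)$ and $LH=|c_1-c_2|$. Note that $H\le1$ by the Cauchy–Schwarz inequality.

The function $R$ is analytic on $\mathbb C\setminus[0,1]$, and (2.9) holds at every rational $z<-1$. By the identity theorem it holds on the whole domain. Since $R(z)/z\to1$ as $z\to\infty$, on the upper half-plane we have $R(z)=\sqrt{z-L^2}\sqrt{z-H^2}$ with principal square roots. Solving for $m$,

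$$m(z)=\frac{\sqrt{z-L^2}\sqrt{z-H^2}+(2c_1-1)z+c_2-c_1}{2c_1z(1-z)},\qquad \Im z>0.$$

This expression extends continuously to $(0,1)$. By Lemma 3, the restriction of $\nu$ to $(0,1)$ has density

$$\frac{\sqrt{(\lambda-L^2)(H^2-\lambda)}}{2\pi c_1\lambda(1-\lambda)}\quad\text{on }(L^2,H^2),$$

and zero elsewhere. By (2.9), the boundary values of $R$ at $0$ and $1$ are $-|c_1-c_2|$ and $|c_1+c_2-1|$. Lemma 3 then gives

$$\nu(\{0\})=\frac{|c_1-c_2|+c_1-c_2}{2c_1},\qquad \nu(\{1\})=\frac{|c_1+c_2-1|+c_1+c_2-1}{2c_1},$$

which are the masses in Theorem 1. This determines $\nu$, and the substitution $\lambda=r^2$ turns its density into (1.2). Thus $F_n\to F$ weakly, with probability one.

Convergence also holds at the two possible jumps of $F$. Indeed, $F_n(1)=F(1)=1$. At zero, $\operatorname{rank}S_{xy}\le p_2$ gives $F_n(0)\ge\max(0,1-p_2/p_1)\to F(0)$, while weak convergence gives $\limsup F_n(0)\le F(0)$. Theorem 1 is proved. $\square$

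# 3 Conclusion

Theorem 1 follows from a rank-one determinant formula, the law of large numbers and the ratio of consecutive binomial coefficients. The hypotheses on the entries were used only to ensure that the $p_1+p_2$ rows are independent and that $E|w^TAw-\operatorname{tr}A|=o(n)$, uniformly over the rows $w$ and over $0\preceq A\preceq I$. Under assumption (d), the conclusion therefore holds for any real data with these two properties, even if the entries within a row are dependent. Because (2.3) is summable, the joint distribution of the data for different $n$ plays no role.

# 4 Appendix

The first lemma is a known law of large numbers; compare Theorem 4.6 of Yaskov (2014) and Proposition 2.1 of Yaskov (2016). A proof is included for completeness. The other two lemmas are textbook facts.

**Lemma 1.** *Let $x_1,x_2,\dots$ be i.i.d. real random variables with mean $0$ and variance $1$, and let $w=(x_1,\dots,x_n)^T$. For every nonrandom symmetric $A=(a_{ij})$ with $0\preceq A\preceq I$,*

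$$E|w^TAw-\operatorname{tr}A|\le\sqrt{2n}+E\Big|\sum_{i=1}^n(x_i^2-1)\Big|.$$

*The right side is $o(n)$.*

*Proof.* Write

$$w^TAw-\operatorname{tr}A=2\sum_{i<j}a_{ij}x_ix_j+\sum_ia_{ii}(x_i^2-1).$$

The products $x_ix_j$, $i<j$, are orthonormal. The first term therefore has second moment $4\sum_{i<j}a_{ij}^2\le2\operatorname{tr}A^2\le2n$.

The expected absolute value of the second term is a convex function of $(a_{11},\dots,a_{nn})\in[0,1]^n$. It is largest at a vertex of the cube, where it equals $E|\sum_{i\in S}(x_i^2-1)|$ for some set $S$. This partial sum is the conditional expectation of the full sum given $(x_i)_{i\in S}$, so Jensen's inequality gives the stated bound. The last assertion is the $L^1$ law of large numbers. $\square$

**Lemma 2** (Determinant identities; see Horn and Johnson (2013)).

*(i) If $U$ is $k\times l$ and $V$ is $l\times k$, then $\det(I_k+UV)=\det(I_l+VU)$.*

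*(ii) If $M$ is invertible and $u$ is a vector, then $\det(M+tuu^T)=(1+t\,u^TM^{-1}u)\det M$.*

*(iii) If $C$ is $n\times n$, then $\det(I+tC)=\sum_{S\subset\{1,\dots,n\}}t^{|S|}\det C_S$, where $C_S$ is the principal submatrix indexed by $S$ and $\det C_\emptyset=1$.*

**Lemma 3** (Stieltjes inversion). *Let $\nu$ be a probability measure on $\mathbb R$ with Stieltjes transform $m$. Then $\nu(\{x\})=\lim_{y\downarrow0}(-iy)\,m(x+iy)$ for every real $x$. If $m$ extends continuously from the upper half-plane to an open real interval, then $\nu$ has density $\pi^{-1}\Im m$ on that interval.*

The first statement is dominated convergence. The second follows at once from the inversion formula, Theorem B.8 of Bai and Silverstein (2009).

# References

O. Arizmendi, K. Fujie, D. Perales, Y. Ueda, S-transform in finite free probability, preprint (2024).

Z.D. Bai, J.W. Silverstein, Spectral analysis of large dimensional random matrices, *Springer*, **2nd edition** (2009).

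A. Bykhovskaya, V. Gorin, Canonical correlation analysis: review, arXiv:2411.15625 (2024).

S. Chatterjee, A generalization of the Lindeberg principle, *Ann. Probab.*, **34(6)** (2006) 2061–2076.

B. Collins, Product of random projections, Jacobi ensembles and universality problems arising from free probability, *Probab. Theory Related Fields*, **133** (2005) 315–344.

R.A. Horn, C.R. Johnson, Matrix analysis, *Cambridge University Press*, **2nd edition** (2013).

J.W. Lindeberg, Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, *Math. Z.*, **15** (1922) 211–225.

A.W. Marcus, Polynomial convolutions and (finite) free probability, arXiv:2108.07054 (2021).

A.W. Marcus, D.A. Spielman, N. Srivastava, Finite free convolutions of polynomials, arXiv:1504.00350v1 (2015).

W. Van Assche, G. Fano, F. Ortolani, Asymptotic behaviour of the coefficients of some sequences of polynomials, *SIAM J. Math. Anal.*, **18** (1987) 1597–1615.

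K.W. Wachter, The limiting empirical measure of multiple discriminant ratios, *Ann. Statist.*, **8(5)** (1980) 937–957.

F. Yang, Sample canonical correlation coefficients of high-dimensional random vectors: local law and Tracy–Widom limit, arXiv:2002.09643 (2020).

Y. Yang, G. Pan, The convergence of the empirical distribution of canonical correlation coefficients, *Electron. J. Probab.*, **17** (2012), no. 64, 1–13.

P. Yaskov, The universality principle for spectral distributions of sample covariance matrices, arXiv:1410.5190 (2014).

P. Yaskov, A short proof of the Marchenko–Pastur theorem, *C. R. Math. Acad. Sci. Paris*, **354** (2016) 319–322.

X. Zhang, The limiting spectral distribution of the sample canonical correlation matrix, arXiv:2309.13369 (2023).
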